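\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FOP}{\mathbf{FOP}}
\newcommand{\OPT}{\mathrm{OPT}}
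\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Inverse Mixed-Integer Programming with an Unknown Matrix]{Inverse Mixed-Integer Programming with an Unknown Constraint Matrix:\\ Polynomially Many Solver Calls at a Quadratic Price in Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data-driven inverse optimization asks for a model under which observed decisions are optimal. We study it for mixed-integer linear programs (MILPs) when the objective and a whole constraint matrix are unknown. Suppose that the observed decisions are the unique optima of a bounded MILP with $n$ variables, known state-dependent side constraints, and $J$ unknown constraints, and that the unknown coefficients are integers of given bit length. We give a randomized algorithm that reproduces every observation with $O(Jn^2\log(Jn))$ learned constraints, however many observations there are. It runs in expected polynomial time with calls to an MILP solver.

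For learned programs in the original variables, the exponent $2$ is optimal. Reaching $n^{2-\varepsilon}J$ constraints takes $2^{\Omega(n^{\varepsilon/2})}$ forward solves when the side constraints are hidden in the solver, and is $\Sigma_2^p$-hard when they are given explicitly.

The learned program generalizes from $N$ i.i.d.\ observations of bounded size at rate $1/N$, with a polynomial constant. For pure integer programs we also allow arbitrary noise. With polynomially many solver calls, we predict $N$ successive decisions with only $O(B\sqrt N)$ more errors, in expectation, than the best $B$-bit model with $J$ constraints.
\end{abstract}

\maketitle

\section{Introduction}

Writing down a mixed-integer linear program (MILP) for a planning task requires an objective function and a list of constraints. Often one has only a record of the decisions that an expert took in various states. The \emph{data-driven inverse optimization problem} (DDIOP) is to turn this record into a program whose optimal solutions are the recorded decisions \citep{ahuja,chan}.

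If the constraints are known, polynomially many solves of the forward problem suffice to find an objective \citep{bulut}. \citet{kitaoka25} learns constraints as well, provided that they are given in advance up to monotone parameters such as right-hand sides. That method tightens each constraint as far as the data allow and then fits the objective. The same paper asks how many forward solves are needed to learn constraints and objective together.

We study this question when the coefficients of the constraints are unknown too. Two obstacles appear. First, tightening now memorizes the data: the tightest region is the convex hull of the observed decisions, which for a binary program contains no new decision. Second, an unchosen alternative may be infeasible or merely worse, and the data do not say which. Related problems with this ambiguity are $\Sigma_2^p$-complete \citep{engelhardt}, so they are not expected to be solvable with polynomially many calls to an MILP solver. To our knowledge, no method was known that learns an objective and a constraint matrix with polynomially many such calls.

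In this paper, we show that both obstacles disappear if the learned program may have more constraints than the true one, and we determine how many more. Our algorithm repeats two stages. It first draws several candidate models by solving an integer program with random costs, and imposes all of their constraints at once. It then looks for an objective. When none exists, a few feasible solutions certify this, and they usually refute half of the distribution from which the candidates were drawn.

\paragraph{Contributions}
Let $n$ be the number of decision variables, $J$ the number of unknown constraints, and $N$ the number of observations. In (i) and (iv), the observations are unique optima of a bounded MILP with integer unknown coefficients of given bit length.
(i) We reproduce all observations with $O(Jn^2\log(Jn))$ constraints, in expected polynomial time with an MILP solver (Theorem~\ref{thm:main}).
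(ii) For learned programs in the original variables, polynomially many black-box forward solves cannot achieve a factor $o(n^2/\log^2 n)$ in place of $n^2\log(Jn)$. This bound is unconditional (Theorem~\ref{thm:blackbox}).
(iii) With explicit input, the factor $n^{2-\varepsilon}$ is $\Sigma_2^p$-hard for every $\varepsilon\in(0,1)$ (Theorem~\ref{thm:sigma}).
(iv) From i.i.d.\ observations of bounded size, the learned program generalizes at rate $1/N$ with a polynomial constant (Theorem~\ref{thm:occam}).
(v) For pure integer programs and arbitrary observed decisions, polynomially many solver calls give a randomized predictor whose expected error rate exceeds that of the best $J$-constraint model of given bit length by a vanishing amount (Theorem~\ref{thm:noise}).

Table~\ref{tab:compare} places (i) and (ii) next to earlier methods.

\begin{table}[ht]
\caption{Inverse optimization for MILPs. Here $\gamma$ is a margin that can be exponentially small.}
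\label{tab:compare}
\centering\small
\begin{tabular}{p{3.1cm}p{2.6cm}p{2.4cm}p{3cm}}
\toprule
Unknown & Solver calls & Learned rows & Reference\\
\midrule
Objective & polynomial & none & \citet{bulut}\\
Objective, thresholds & $O(N\gamma^{-2})$ & $J$ & \citet{kitaoka25}\\
Objective, matrix & no guarantee & preset & \citet{paulus,nandwani}\\
Objective, matrix & polynomial (expected) & $O(Jn^2\log(Jn))$ & Theorem~\ref{thm:main}\\
Objective, matrix & $2^{\Omega(n^{\varepsilon/2})}$ needed (black box) & $n^{2-\varepsilon}J$ & Theorem~\ref{thm:blackbox}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Inverse optimization algorithms}
For known feasible regions there are explicit iteration bounds \citep{kitaoka26}, tight generalization bounds \citep{fatemi}, and optimal online algorithms \citep{sakaue,gupta}. \citet{aswani} estimate objectives and constraints of convex programs. \citet{jabbari} predict solutions of linear programs when either the objective or the constraints are unknown. For integer programs, \citet{paulus} and \citet{nandwani} fit both by gradient methods, without a guarantee of reproducing the data. We take the order of our two stages from \citet{kitaoka25}.

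\paragraph{Complexity}
\citet{engelhardt} prove that it is $\Sigma_2^p$-complete to change one constraint of a binary program so that an optimum falls in a prescribed set. \citet{grune} prove such results for objectives and partially observed solutions. These works keep the number of constraints fixed. Approximation at the second level of the polynomial hierarchy was developed by \citet{umans} and \citet{tuz}, whose gap amplification we adapt. \citet{dick} match a hardness result of this kind with a randomized NP-oracle algorithm, for a DNF minimization problem. The new part of our lower bounds is a construction in which the unknown objective and the unknown constraints each contribute a factor of nearly $n$.

\paragraph{Learning with a solver}
Sampling a committee of consistent hypotheses with an NP oracle is an idea of \citet{bshouty}, who output a majority vote. Helly-type arguments that turn a vote of halfspaces into one halfspace appear in \citet{bousquet}. We sample by perturbing costs, as in \citet{kalai} and \citet{dudik}, and analyze this with the isolation lemma of \citet{mvv}. The shortlist used for noisy data is an approximately stable lottery in the sense of \citet{cheng}, computed here over exponentially many alternatives.

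\section{Background}

\subsection{Inverse Optimization}

A \emph{state} $s$ specifies a set $\cX(s)\subset\R^n$ and two rational affine maps, $f(\cdot,s)\colon\R^n\to\R^D$ and $h(\cdot,s)\colon\R^n\to\R^E$. The set $\cX(s)$ holds the known constraints. It consists of the points of a rational polytope at which some designated coordinates are integers. We speak of an \emph{integer program} if all coordinates are designated.

A \emph{model with $J$ rows} is a pair $w=(\theta,A)\in\R^D\times\R^{J\times E}$. Its feasible region and its forward problem are
\begin{gather*}
\cX(A,s):=\{x\in\cX(s)\mid Ah(x,s)\le0\},\\
\FOP(w,s):=\argmax_{x\in\cX(A,s)}\theta^\top f(x,s).
\end{gather*}
In the \emph{standard form} we have $f(x,s)=x$ and $h(x,s)=(x,1)$. Then $D=n$, $E=n+1$, and a model is an arbitrary linear objective with $J$ arbitrary linear inequalities. Constraints with unknown right-hand sides are a special case of the general form, obtained by giving $h$ a constant coordinate.

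An \emph{observation} is a pair $(s,x)$ with $x\in\cX(s)$ rational.

\begin{definition}
A model $w$ \emph{reproduces} $(s,x)$ if $x\in\FOP(w,s)$ and every $c\in\FOP(w,s)$ satisfies $f(c,s)=f(x,s)$.
\end{definition}

In the standard form this says that $x$ is the unique optimum. Uniqueness of the optimal features is also assumed of the true model by \citet{kitaoka25}. The DDIOP is to reproduce given observations $(s_i,x_i)$, $i=1,\dots,N$.

Each $c\in\cX(s)$ with $f(c,s)\ne f(x,s)$ gives a \emph{test of $(s,x)$}, namely the pair
\[
(u,v):=\bigl(f(c,s)-f(x,s),\ h(c,s)\bigr)\in\R^D\times\R^E .
\]
A model \emph{passes} a pair $(u,v)$ if $\theta^\top u<0$ or $Av\not\le0$. For a test, this means that $c$ is worse than $x$ or infeasible. Thus $w$ reproduces $(s,x)$ if and only if $Ah(x,s)\le0$ and $w$ passes every test of $(s,x)$.

\subsection{Problem Setting}

Let $\cW=\cW(J,\beta)$ be the set of models with $J$ rows whose entries are integers in $[-2^{\beta-1},2^{\beta-1})$. Binary expansion identifies $\cW$ with $\{0,1\}^B$, where $B:=\beta(D+JE)$. Every rational model can be scaled into such a set.

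\begin{assumption}\label{ass:real}
Some model in $\cW(J,\beta)$ reproduces every observation.
\end{assumption}

Our algorithms have access to a deterministic \emph{solver}. Given a bounded rational MILP, it reports infeasibility or returns an optimal solution of polynomial encoding length. Running time includes writing the solver's input, but not the solver's own work. Polynomial time in this sense is polynomial time with an NP oracle. A \emph{forward call} solves $\FOP(w,s_i)$ for an observed state and a rational model with any number of rows.

\subsection{Learning Constraints}

For a finite set $\cT$ of tests of the observations, define
\[
\cV(\cT):=\{w\in\cW\mid Ah(x_i,s_i)\le0\text{ for all }i,\ w\text{ passes every test in }\cT\}.
\]
This set contains every model in $\cW$ that reproduces the data. After scaling $u$ and $v$ to integer vectors, passing $(u,v)$ means that $\theta^\top u\le-1$ or that $a^\top v\ge1$ for some row $a$ of $A$. The entries of $w$ are bounded, so big-$M$ constraints express this disjunction. Minimizing a linear function of the $B$ digits over $\cV(\cT)$ is therefore an integer program of polynomial size. We call it the \emph{master problem}, and we solve it with random costs.

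\begin{definition}
Let $F\colon\{0,1\}^b\to\Z\cup\{\infty\}$ be finite somewhere, and let $\eta$ be uniform on $\{1,\dots,M\}^b$. An \emph{$M$-perturbed minimizer} of $F$ is a minimizer of $F(\omega)+\eta^\top\omega$, with ties broken by any fixed rule. We set
\[
\Psi(F):=\EE\min_\omega\bigl(F(\omega)+\eta^\top\omega\bigr).
\]
\end{definition}

A nonempty set is identified with the function that is $0$ on it and $\infty$ elsewhere. So one master problem yields one perturbed minimizer of $\cV(\cT)$. The potential $\Psi$ measures progress.

\begin{proposition}\label{prop:potential}
We have $\min F\le\Psi(F)\le\min F+bM$. Let $\mu$ be the law of an $M$-perturbed minimizer of $F$. If $\ell\colon\{0,1\}^b\to\{0,1,\infty\}$ and $F+\ell$ is finite somewhere, then
\[
\Psi(F+\ell)-\Psi(F)\ge\mu(\ell\ne0)-b/M .
\]
\end{proposition}

\subsection{Learning the Objective Function}

For fixed constraints, the objective can be found by the equivalence of separation and optimization \citep{gls,bulut}. We need a version that also explains failure.

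\begin{proposition}\label{prop:objective}
Let $A$ be a rational matrix with $Ah(x_i,s_i)\le0$ for all $i$. In polynomial time, using only forward calls, one can find one of the following:
\begin{enumerate}
\item[(a)] a vector $\theta$ such that $(\theta,A)$ reproduces all observations;
\item[(b)] at most $D+1$ tests $(u_j,v_j)$ of the observations, with $Av_j\le0$ for all $j$ and $0\in\Conv\{u_j\}_j$.
\end{enumerate}
The encoding length of the output is polynomial in those of $A$ and of the longest single observation. It does not depend on $N$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:background}.

\section{Proposed Method}

Algorithm~\ref{alg:main} alternates between learning constraints and learning the objective. In each round it draws
\begin{equation}\label{eq:K}
K:=\bigl\lceil 32(D+1)(D+E)\log_2\bigl(2J(D+E)\bigr)\bigr\rceil
\end{equation}
models. It keeps their constraints and discards their objectives. Only the tests are carried over to the next round, so the number of rows never exceeds $KJ$.

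\begin{algorithm}[ht]
\caption{Stacking sampled constraints and then learning the objective}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\cT\leftarrow\emptyset$
\WHILE{$\cV(\cT)\ne\emptyset$}
\STATE Draw independent $4B$-perturbed minimizers $(\theta^k,A^k)$ of $\cV(\cT)$, $k=1,\dots,K$
\STATE Let $\hat A$ consist of all rows of $A^1,\dots,A^K$
\STATE Apply Proposition~\ref{prop:objective} to $\hat A$
\STATE In case (a), return $(\theta,\hat A)$; in case (b), add the tests found to $\cT$
\ENDWHILE
\STATE Report that no model in $\cW(J,\beta)$ reproduces the data
\end{algorithmic}
\end{algorithm}

\section{Theory of Imitativeness}

Suppose that a round ends in case (b). Each sampled model regards all the new competing decisions as feasible, and no objective makes all of them worse. Hence each sampled model fails one of the new tests. The tests depend on the sample, but there are only $D+1$ of them. This is few enough for the conclusion to carry over to the sampling distribution.

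\begin{proposition}\label{prop:net}
Let $w^1,\dots,w^K$ be independent draws from a distribution $\mu$ on $\cW$. With probability at least $1/2$, the following holds for all lists of at most $D+1$ pairs in $\R^D\times\R^E$ simultaneously. If every $w^k$ fails some pair in the list, then a model drawn from $\mu$ does so with probability at least $1/2$.
\end{proposition}

Together with Proposition~\ref{prop:potential}, this gives our main algorithmic result.

\begin{theorem}\label{thm:main}
On any data, Algorithm~\ref{alg:main} either returns a model with $KJ$ rows that reproduces all observations, or correctly reports that Assumption~\ref{ass:real} fails. Its expected number of rounds is at most $32B^2+2$. Its expected running time is polynomial in $B$ and the encoding length of the data.

In particular, under Assumption~\ref{ass:real} it solves the DDIOP, and in the standard form it uses $O(Jn^2\log(2Jn))$ rows.
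\end{theorem}

The proofs are in Appendix~\ref{app:imitation}. The data need not identify the true rows, and we do not claim to recover them.

\begin{remark}
For integer programs, the bit length $\beta$ is no restriction. There are finitely many tests, each of polynomial encoding length. Given a real model that reproduces the data, fix one true disjunct for each test. This leaves a homogeneous system of weak and strict linear inequalities, which has an integer solution of polynomial encoding length. Trying $J=1,2,\dots$ with a polynomial $\beta$ therefore approximates the least possible number of rows within the factor $K$. The expected time is polynomial in the data and in that number.
\end{remark}

\begin{remark}\label{rem:known}
If $\theta$ is known, fix it in the master problem. A single test with $\theta^\top u\ge0$ and $\hat Av\le0$ then certifies failure, and whether a model passes it depends only on $v$. The same proof works with $K=O(E\log(2JE))$. In the standard form, the factor is then nearly linear in $n$.
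\end{remark}

\begin{remark}
Some solver calls other than forward calls appear to be necessary. Take $\cX(s)=\{0,1\}$, $f(x,s)=x$ and $h(x,s)=x\cdot(s,1)$. Forward calls are trivial, and the DDIOP asks for an intersection of halfspaces consistent with labeled points. Theorem~\ref{thm:main} without master problems would PAC-learn such intersections in polynomial time, contradicting standard lattice assumptions \citep{klivans}.
\end{remark}

\section{Lower Bounds}

Throughout this section, the data come from integer programs in the standard form. We ask less of the learner than before. A real model \emph{fits} the data if $\theta\ne0$ and $x_i\in\FOP(w,s_i)$ for all $i$, with ties allowed. This covers objectives normalized to the simplex. (A reproducing model with $\theta=0$ has singleton feasible regions, so it fits once $\theta$ is replaced by any nonzero vector.)

An algorithm has \emph{overhead} $\rho$ if, under Assumption~\ref{ass:real}, it returns a fitting model with at most $\rho J$ rows with probability at least $1/2$.

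Both lower bounds come from one construction. Let $m\ge2$, and let $\cZ\subset\{0,1\}^m\times\{0,1\}^q$ be a nonempty set given by linear inequalities, with $y\ne0$ for all $(y,z)\in\cZ$. A set $T\subset[m]:=\{1,\dots,m\}$ is a \emph{hitting set} if it meets the support of $y$ for every $(y,z)\in\cZ$. Let $\tau(\cZ)$ be the least size of a hitting set.

\begin{proposition}\label{prop:square}
Given $\cZ$ and an integer $t\ge1$, let $n:=3m+q+\lceil\log_2(tm)\rceil+2$. In time polynomial in $t$ and the description of $\cZ$, one can construct $O(tn)$ observations in $n$ integer variables, each bounded by $2n^2$ in absolute value, with these properties.
\begin{enumerate}
\item[(a)] They are reproduced by a model with $t\,\tau(\cZ)^2$ rows whose entries are integers of absolute value at most $n$.
\item[(b)] Every model that fits them has at least $t\,\tau(\cZ)^2$ rows.
\end{enumerate}
\end{proposition}

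The square has a simple source. The objective must put large weight on a hitting set. Each coordinate with large weight makes a new family of decisions better than the observed one. Cutting off that family takes another hitting set, this time of rows, and no row serves two families.

A \emph{black-box} algorithm is given the observed decisions and all size parameters, but accesses the sets $\cX(s_i)$ only by forward calls. It has unlimited computing power and may choose any objective and any rows in each call. Algorithm~\ref{alg:main} is of this kind, since master problems do not involve the sets $\cX(s_i)$. For the lower bound, the solver returns the lexicographically smallest optimum.

\begin{theorem}\label{thm:blackbox}
Let $m$ be even, $1\le k\le m/2$ and $1\le t\le2^m$. There is a distribution over data sets, with $n=\Theta(m)$ variables and $O(tn)$ observations, that satisfy Assumption~\ref{ass:real} with $J=tk^2$ and $\beta=O(\log n)$ and have the following property. A randomized black-box algorithm that makes at most $Q$ forward calls returns a fitting model with at most $tm^2/4$ rows with probability at most $(Q+1)2^{-k}$.
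\end{theorem}

Taking $k=\lfloor m/(2\sqrt\rho)\rfloor$ shows that an overhead $1\le\rho=o(n^2)$ requires $2^{\Omega(n/\sqrt\rho)}$ forward calls. This is superpolynomial when $\rho=o(n^2/\log^2n)$. Because $t$ is free, the price is a factor on $J$ and not an additive term. By Remark~\ref{rem:known}, one of the two factors of $n$ is due to the unknown objective.

Giving the learner the known constraints explicitly, and letting it solve arbitrary MILPs, does not lower the exponent.

\begin{theorem}\label{thm:sigma}
Fix $\varepsilon\in(0,1)$. Given data in $n$ variables and a number $J$ in unary, it is $\Sigma_2^p$-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] the data are reproduced by a model with $J$ rows whose entries are integers of absolute value at most $n$;
\item[(b)] no model with at most $n^{2-\varepsilon}J$ rows fits the data.
\end{enumerate}
Hence no randomized polynomial-time algorithm with a solver has overhead $n^{2-\varepsilon}$, unless $\Sigma_2^p\subset\mathrm{BPP}^{\mathrm{NP}}$, in which case the polynomial hierarchy collapses.
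\end{theorem}

The proofs are in Appendix~\ref{app:lower}.

\section{Statistical Learning Theory}

The size of the learned program does not grow with $N$. This gives a generalization bound by the usual counting argument.

\begin{theorem}\label{thm:occam}
Let the observations be i.i.d.\ and of encoding length at most $\sigma$. Suppose that some model in $\cW(J,\beta)$ reproduces a random observation almost surely. There is a number $B'$, polynomial in $\sigma$ and $B$, with the following property. For $\delta\in(0,1)$, with probability at least $1-\delta$, the output $\hat w$ of Algorithm~\ref{alg:main} satisfies
\[
\PP_{(s,x)}\bigl(\hat w\text{ does not reproduce }(s,x)\bigr)\le\frac{B'+\log(1/\delta)}{N}.
\]
\end{theorem}

We now drop Assumption~\ref{ass:real}. The expert may be suboptimal, may violate the unknown constraints, or may follow no MILP at all. For this result we consider integer programs, and we output predictions instead of a single program. In round $i$ the learner sees $s_i$, predicts $\hat x_i\in\cX(s_i)$, and then sees $x_i$. The benchmark is
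\[
\OPT:=\min_{w\in\cW}\#\{i\le N\mid w\text{ does not reproduce }(s_i,x_i)\}.
\]
By Theorem~\ref{thm:sigma}, even deciding whether $\OPT=0$ is $\Sigma_2^p$-hard. We avoid computing it by checking models only against a short list of decisions, chosen before $x_i$ is seen.

In a given state, put $U_w(c):=\theta^\top f(c,s)$ if $c\in\cX(A,s)$, and $U_w(c):=-\infty$ otherwise. Say that $c$ \emph{beats} a list $\cL$ \emph{under} $w$ if $U_w(c)>\max_{c'\in\cL}U_w(c')$.

\begin{proposition}\label{prop:list}
Let $s$ be a state of an integer program with $\cX(s)\neq\emptyset$, and let $\mu$ be a distribution on $\cW$. Using samples from $\mu$ and time polynomial in $N$, $B$ and the encoding length of $s$, one can draw a list $\cL$ of $N$ points of $\cX(s)$ with the following property. For every fixed $x\in\cX(s)$ and an independent $w\sim\mu$,
\[
\PP(x\text{ beats }\cL\text{ under }w)\le3/N .
\]
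\end{proposition}

\begin{algorithm}[ht]
\caption{Prediction from noisy decisions}\label{alg:noise}
\begin{algorithmic}[1]
\STATE $F_1\leftarrow0$ on $\cW$
\FOR{$i=1,\dots,N$}
\STATE Let $\mu_i$ be the law of a $\lceil\sqrt N\rceil$-perturbed minimizer of $F_i$
\STATE Observe $s_i$ and draw $\cL_i$ by Proposition~\ref{prop:list} with $\mu=\mu_i$
\STATE Draw a fresh $w_i\sim\mu_i$ and predict a maximizer $\hat x_i$ of $U_{w_i}$ over $\cL_i$
\STATE Observe $x_i$. Set $\ell_i(w):=0$ if $Ah(x_i,s_i)\le0$ and $w$ passes all tests of $(s_i,x_i)$ given by points of $\cL_i$; otherwise set $\ell_i(w):=1$
\STATE $F_{i+1}\leftarrow F_i+\ell_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:noise}
For every fixed sequence of $N$ observations of integer programs, Algorithm~\ref{alg:noise} runs in time polynomial in $B$ and the encoding length of the data, and
\[
\EE\,\#\{i\le N\mid f(\hat x_i,s_i)\ne f(x_i,s_i)\}\le\OPT+2B\lceil\sqrt N\rceil+3 .
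\]
If the observations are i.i.d., then the prediction rule of a uniformly random round has expected error probability, on a fresh observation, at most
\[
\min_{w\in\cW}\PP\bigl(w\text{ does not reproduce }(s,x)\bigr)+\frac{2B\lceil\sqrt N\rceil+3}{N}.
\]
\end{theorem}

In the standard form, an error means $\hat x_i\ne x_i$. The proofs are in Appendix~\ref{app:stat}.

\section{Conclusion}

The objective and the constraint matrix of a bounded MILP can be learned together from unique optimal solutions, with polynomially many solver calls. The price is a factor of about $n^2$ in the number of constraints. For black-box algorithms and polynomial $J$ this is optimal up to logarithmic factors. For explicit input the exponent is optimal unless the polynomial hierarchy collapses. For integer programs, a solver also suffices to compete with the best model on arbitrarily noisy data.

Several questions remain. The black-box overhead lies between $n^2/\log^2n$ and $n^2\log n$ for polynomial $J$, and we do not know its exact order. We do not know whether Algorithm~\ref{alg:main} can be derandomized. Finally, we report no experiments, and the value of $K$ in \eqref{eq:K} is large. The output is correct for every $K$, since $K$ enters only the running-time analysis, so it would be useful to learn how small $K$ can be on practical instances.

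\appendix

\section{Learning Constraints and Objective Functions}\label{app:background}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
The first claim follows from $0\le\eta^\top\omega\le bM$.

For the second, fix $j$ and all coordinates of $\eta$ except $\eta_j$. The minimum over $\{\omega_j=0\}$ does not depend on $\eta_j$, and the minimum over $\{\omega_j=1\}$ is $\eta_j$ plus a constant. So at most one value of $\eta_j$ admits two minimizers that differ in coordinate $j$. Hence the minimizer is unique with probability at least $1-b/M$. This is the isolation argument of \citet{mvv}.

Adding $\ell$ never lowers the minimum. If the minimizer is unique, every other point has a value larger by at least $1$. If moreover $\ell\ne0$ at the minimizer, adding $\ell$ raises the minimum by at least $1$. Both events occur together with probability at least $\mu(\ell\ne0)-b/M$.
\end{proof}

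\begin{proof}[Proof of Proposition~\ref{prop:objective}]
Let $Y_i:=\Conv f(\cX(A,s_i),s_i)-f(x_i,s_i)$. This is a polytope containing $0$. Each of its vertices comes from a vertex of a rational polytope obtained by fixing the integer variables. So the vertices have encoding length at most some $\Lambda$, polynomial in the lengths of $A$ and of the longest observation. Let $\cY$ be the set of nonzero vertices of $Y_1,\dots,Y_N$. Then $(\theta,A)$ reproduces the data if and only if $\theta^\top u<0$ for all $u\in\cY$.

\emph{Separation.} Given a rational $\theta$, make two forward calls in each state, with objectives $\theta\pm(\epsilon,\epsilon^2,\dots,\epsilon^D)$. For a sufficiently small $\epsilon>0$ of polynomial encoding length, they yield the lexicographically largest and smallest points of the $\theta$-optimal face of $Y_i$. If both are $0$ for every $i$, all these faces equal $\{0\}$ and we are in case (a). Otherwise we obtain $u\in\cY$ with $\theta^\top u\ge0$, together with a point $c\in\cX(A,s_i)$ attaining it. This gives a test $(u,v)$ with $Av\le0$.

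\emph{Search.} For $\cY'\subset\cY$, consider the cone $\{\theta\mid\theta^\top u<0\text{ for all }u\in\cY'\}$. If it is nonempty, the system $\theta^\top u\le-1$, $u\in\cY'$, has a solution of encoding length $\mathrm{poly}(D,\Lambda)$. The cone then meets the unit ball in volume at least $\nu=2^{-\mathrm{poly}(D,\Lambda)}$, uniformly in $\cY'$.

Run the central-cut ellipsoid method \citep[Theorem~3.2.1]{gls} from the unit ball with the separation routine above. It makes $\mathrm{poly}(D,\Lambda)$ queries, each of encoding length $\mathrm{poly}(D,\Lambda)$. Unless it reaches case (a), it ends with an ellipsoid of volume less than $\nu$. This ellipsoid contains the part of the unit ball that lies in the cone of the set $\cY'$ of returned vertices. That cone is therefore empty, and Gordan's theorem gives $0\in\Conv\cY'$. A basic solution of the corresponding linear program uses at most $D+1$ vertices. Their tests satisfy (b).
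\end{proof}

\section{Theory of Imitativeness}\label{app:imitation}

We use the $\varepsilon$-net theorem in the following form, with $\varepsilon=1/2$ \citep{hw,blumer}. Let $K\ge16$, and suppose that a family of sets induces at most $\Pi$ subsets on any $2K$ points. Then the probability that $K$ independent draws from $\mu$ all miss some member of measure greater than $1/2$ is at most $2\Pi\,2^{-K/4}$.

\begin{proof}[Proof of Proposition~\ref{prop:net}]
To each list associate the set of models that pass all of its pairs. By repeating pairs, we may assume that each list has length exactly $D+1$.

Fix $2K$ models. Homogeneous halfspaces in $\R^d$ have VC dimension at most $d$. By Sauer's lemma, as $u$ varies, the truth values of the $2K$ inequalities $\theta^\top u<0$ form at most $(2K+1)^D$ patterns. As $v$ varies, the $2KJ$ inequalities $a^\top v>0$, one for each row, form at most $(2KJ+1)^E$ patterns. These patterns determine which models pass $(u,v)$. So we may take $\Pi=(2KJ+1)^p$, where $p:=(D+1)(D+E)$.

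Let $\lambda:=\log_2(2J(D+E))\ge2$, so that $32p\lambda\le K\le33p\lambda$. Since $pJ\le2^{2\lambda}/4$ and $\lambda\le2^\lambda$,
\[
2KJ+1\le99\,pJ\lambda\le25\cdot2^{3\lambda}\le2^{6\lambda}.
\]
The failure probability is at most $2\cdot2^{6p\lambda-8p\lambda}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $A^k$ keeps all observed decisions feasible, so $\hat A$ does too, and Proposition~\ref{prop:objective} applies. A returned model therefore reproduces the data. The set $\cV(\cT)$ always contains all reproducing models of $\cW$, so a negative report is also correct.

In a given round, let $\mu$ be the law of a $4B$-perturbed minimizer of $\cV(\cT)$. Call the round \emph{good} if its sample has the property in Proposition~\ref{prop:net}. Given the past, each round is good with probability at least $1/2$.

Suppose that a good round ends in case (b), with tests $(u_j,v_j)$. Fix $k$. Since $0\in\Conv\{u_j\}_j$, some $j$ has $(\theta^k)^\top u_j\ge0$. Also $A^kv_j\le0$, because $\hat Av_j\le0$. So every sampled model fails a new test. As the round is good, the new tests remove from $\cV(\cT)$ a set of $\mu$-measure at least $1/2$.

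Apply Proposition~\ref{prop:potential} with $\ell=\infty$ on the removed set and $\ell=0$ elsewhere. Either $\cV(\cT)$ becomes empty, or $\Psi(\cV(\cT))$ rises by at least $1/2-B/(4B)=1/4$.

The potential never decreases and stays in $[0,4B^2]$. So the algorithm stops after at most $16B^2+1$ good rounds. The number of rounds is thus stochastically dominated by the number of fair coin flips needed to see $16B^2+1$ heads. Its mean is at most $32B^2+2$, and each of its fixed moments is polynomial in $B$.

In every round, $\hat A$ is described by at most $KB$ bits, so every stored test has polynomial encoding length. Round $j$ starts with at most $(D+1)j$ tests and takes time polynomial in $j$, $B$ and the data. The bound on the expected running time follows.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Squaring the Hitting Number}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
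Put $r:=\lceil\log_2(tm)\rceil$, $R:=2n^2$ and $\tau:=\tau(\cZ)$. Choose distinct vectors $\kappa_{ia}\in\{-1,1\}^r$ for $(i,a)\in[m]\times[t]$. Split the variables into blocks $0,\dots,4$:
\[
x=(x^0,x^1,x^2,x^3,x^4)\in\R\times\R^m\times\R^r\times\R^m\times\R^{1+m+q}.
\]
We write $e_j$ for unit vectors, $e_0$ for that of block $0$, and $\one_3$ for the indicator vector of block $3$. Define the convex cone
\[
\cC:=\Bigl\{x\Bigm|\|x^2\|_1+\max_{l\in[m]}x^3_l\le0\Bigr\}
\]
and its subset $\cG:=\cG_1\cup\cG_2$, where
\begin{align*}
\cG_1&:=\{\pm e_j\mid j\text{ in block }0\text{ or }1\},\\
\cG_2&:=\{\pm e_j-\one_3\mid j\text{ in block }2\}\cup\{-e_j\mid j\text{ in block }3\}\\
&\qquad\cup\{\pm e_j\mid j\text{ in block }4\}.
\end{align*}
We will use the implication
\begin{equation}\label{eq:hull}
x\in\cC,\ \|x\|_\infty\le n\quad\Longrightarrow\quad x\in\Conv(\{0\}\cup R\cG).
\end{equation}
To prove it, subtract $\sum_j|x_j|(\operatorname{sign}(x_j)e_j-\one_3)$ from $x$, where $j$ runs over the nonzero entries of block $2$. This clears block $2$ and turns block $3$ into $x^3+\|x^2\|_1\one$, whose entries lie in $[-n,0]$. So $x$ is a combination of at most $n$ vectors of $\cG$ with coefficients in $[0,n]$. Their sum is at most $n^2\le R$.

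\emph{The data.} There are three kinds of observation.
\begin{enumerate}
\item[(I)] For each $g\in\cG$, the known set is $\{Rg\}$, and $Rg$ is observed.
\item[(II)] For each pair $(p,p')$ below, the known set consists of the integer points of the segment $[p,p']$, and $p$ is observed:
\begin{gather*}
(e_0,\,Rg)\ \text{ and }\ (e_0+Rg,\,0)\quad\text{for }g\in\cG_2,\\
(Re_0\pm e_j,\,0)\quad\text{for }j\text{ in block }1.
\end{gather*}
\item[(III)] In the states $s_0$ and $s_{ia}$, for $(i,a)\in[m]\times[t]$, the decision $0$ is observed. The known sets consist of $0$ and, respectively, the following \emph{competitors}, where $(y,z)$ ranges over $\cZ$:
\begin{align*}
c_0(y,z)&:=\bigl(2m,\ -y,\ 0,\ 0,\ (1,y,z)\bigr),\\
c_{ia}(y,z)&:=\bigl(-1,\ 2e_i,\ \kappa_{ia},\ (1-r)\one-m(\one-y),\ (1,y,z)\bigr).
\end{align*}
\end{enumerate}
The sets in (III) have short linear descriptions. Write block $4$ as $(\zeta,y,z)$, and require $0\le\zeta\le1$ and that all entries of $y$ and $z$ lie in $[0,\zeta]$. Impose the inequalities of $\cZ$ and the displayed formulas for blocks $0$ to $3$, with every constant term multiplied by $\zeta$. Then $\zeta=0$ gives the point $0$, and $\zeta=1$ gives the competitors.

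Every competitor has sup-norm at most $n$. All known sets lie in $[-R,R]^n$, and the sets of kinds (I) and (II) lie in $\cC$.

\emph{Proof of (a).} Let $T$ be a smallest hitting set. Take $\theta:=(1,(2m+1)\one_T,0,0,0)$ and the $t\tau^2$ rows
\[
\kappa_{ia}^\top x^2+x^3_l\le0\qquad(i,l\in T,\ a\in[t]).
\]
These rows hold on $\cC$, so all observed decisions are feasible. In (II), $\theta^\top(p-p')$ is $1$ or at least $R-(2m+1)>0$, so $p$ is the unique optimum.

Now consider (III). Since $T$ meets the support of $y$, we have $\theta^\top c_0(y,z)\le-1$. If $i\notin T$, then $\theta^\top c_{ia}(y,z)=-1$. If $i\in T$, choose $l\in T$ with $y_l=1$. The row indexed by $(i,l,a)$ takes the value $r+(1-r)=1$ at $c_{ia}(y,z)$, so this competitor is infeasible. Hence $0$ is the unique optimum in every state of kind (III).

\emph{Proof of (b).} Let a model fit the data, with objective $\theta\ne0$, and let $P\subset\R^n$ be the polyhedron defined by its rows. It contains $0$ and $R\cG$. By \eqref{eq:hull},
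\begin{equation}\label{eq:inside}
\{x\in\cC\mid\|x\|_\infty\le n\}\subset P .
\end{equation}

\emph{Step 1: blocks $2$ to $4$ hardly affect the objective.}
Every point $p'$ in (II) lies in $P$, so $\theta^\top p\ge\theta^\top p'$. This gives $R|\theta^\top g|\le\theta^0$ for $g\in\cG_2$, and $|\theta^1_i|\le R\theta^0$ for $i\in[m]$. Since $\cG_2$ spans blocks $2$ to $4$ and $\theta\ne0$, we get $\theta^0>0$. Scale so that $\theta^0=1$.

The part of $c_{ia}(y,z)$ in blocks $2$ to $4$ is $\sum_j((\kappa_{ia})_je_j-\one_3)$, summed over block $2$, plus a vector supported on blocks $3$ and $4$ with entries in $\{0,1,1-m\}$. It is thus a linear combination of at most $n$ vectors of $\cG_2$, with coefficients of absolute value at most $n$. The same holds for $c_0(y,z)$. So these blocks contribute at most $n^2/R=1/2$, in absolute value, to the objective of any competitor.

\emph{Step 2: the objective selects a hitting set.}
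By \eqref{eq:inside}, each $c_0(y,z)$ is feasible, so its objective value is at most $0$. Thus $\sum_{i:y_i=1}\theta^1_i\ge2m-1/2>m$. It follows that $T:=\{i\mid\theta^1_i>1\}$ is a hitting set, and $|T|\ge\tau$.

For $i\in T$ we have $\theta^\top c_{ia}(y,z)>-1+2-1/2>0$. So in each of the at least $t\tau$ states $s_{ia}$ with $i\in T$, every competitor violates some row.

\emph{Step 3: no row serves two states.}
The points violating a row form a convex set. Suppose that competitors from two different states $s_{ia}$ and $s_{i'a'}$ violate the same row. Their midpoint $x$ has $\|x^2\|_1\le r-1$ and $\max_lx^3_l\le1-r$. It lies in $P$ by \eqref{eq:inside}, a contradiction.

\emph{Step 4: each state needs $\tau$ rows.}
Fix $s_{ia}$ with $i\in T$, and a row violated by one of its competitors. We claim that some $l\in[m]$ has $y_l=1$ for all competitors $c_{ia}(y,z)$ that violate this row. Otherwise, choose for each $l$ a violating competitor with $y_l=0$. The average $x$ of these $m$ points has $\|x^2\|_1=r$ and $x^3_l\le(1-r)-1$ for all $l$. It lies in $P$ by \eqref{eq:inside}, again a contradiction.

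Choose one such $l$ for each row violated in $s_{ia}$. By Step~2, these indices form a hitting set, so there are at least $\tau$ such rows. With Step~3, the model has at least $t\tau\cdot\tau$ rows.
\end{proof}

\subsection{Forward Calls}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Take $q=0$. For a set $T\subset[m]$ of size $k$, put
\[
\cZ_*:=\Bigl\{y\in\{0,1\}^m\Bigm|\sum_ly_l\ge m/2\Bigr\},\qquad
\cZ_T:=\Bigl\{y\in\cZ_*\Bigm|\sum_{l\in T}y_l\ge1\Bigr\}.
\]
Then $\tau(\cZ_*)=m/2+1$ and $\tau(\cZ_T)\le k$. Draw $T$ uniformly, and use the data that Proposition~\ref{prop:square} builds from $\cZ_T$ and $t$. By part (a), padded with zero rows if necessary, they satisfy Assumption~\ref{ass:real} with $J=tk^2$ and $\beta=O(\log n)$.

Call the data built from $\cZ_*$ the \emph{reference data}. They have the same observed decisions. The only difference is that the data for $T$ lack the competitors whose vector $y$ vanishes on $T$. A fixed $y\in\cZ_*$ vanishes on $T$ with probability at most $\binom{m/2}{k}/\binom mk\le2^{-k}$. So any fixed point of a reference set is missing from the corresponding set for $T$ with probability at most $2^{-k}$.

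Fix the random bits of the algorithm and run it on the reference data for at most $Q$ calls. Mark each point that the solver returns. If the algorithm outputs a model with at most $tm^2/4$ rows, then this model does not fit the reference data, by part (b). So $\theta=0$, or an observed decision is infeasible, or some feasible point is strictly better than the decision observed in its state. In the last case, mark one such point too.

At most $Q+1$ points are marked, independently of $T$. With probability at least $1-(Q+1)2^{-k}$, none of them is missing for $T$. In that event each call has the same answer as on the reference data, because the known sets only shrink and the returned optimum survives. The two runs then coincide. Any output with at most $tm^2/4$ rows fails for the same reason as on the reference data. Averaging over the random bits completes the proof.
\end{proof}

\subsection{Explicit Input}

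We use the expanders of \citet[Theorem~1.3]{guv}, with expansion parameter $1/2$. Fix $\alpha>0$. For every $\ell$ and every $2\le L\le2^{\ell+1}$, there is a map $\Gamma\colon\{0,1\}^{\ell+1}\times[d]\to[m]$, computable in time polynomial in $\ell$, with
\[
d=O(\ell\log L)^{1+1/\alpha},\qquad m\le d^2L^{1+\alpha},
\]
such that any $L$ distinct strings have at least $dL/2$ neighbors in total. Write $\Gamma(p)\subset[m]$ for the neighbor set of $p$. We encode binary strings of length at most $\ell$ in $\ell+1$ bits.

The argument below follows the method of \citet{umans} and \citet{tuz}. We give it in full because we need to count variables.

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
We reduce from the $\Sigma_2^p$-complete problem of deciding whether
\begin{equation}\label{eq:qbf}
\exists\pi\in\{0,1\}^\ell\ \ \forall\xi\in\{0,1\}^\ell:\quad C(\pi,\xi)=1,
\end{equation}
where $C$ is a circuit with at most $\ell$ gates. By padding, $\ell$ may be assumed large. Take $\alpha:=\varepsilon/2$ and $L:=\ell^{c}\le2^\ell$, where the integer constant $c$ is chosen below.

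\emph{The set $\cZ$.} A \emph{certificate} for $y\in\{0,1\}^m\setminus\{0\}$ is a list of $2L$ strings of length at most $\ell$, with repetitions allowed. The first is the empty string, and each string $p$ in the list satisfies one of these conditions:
\begin{enumerate}
\item[(1)] $y_l=1$ for some $l\in\Gamma(p)$;
\item[(2)] $p$ is shorter than $\ell$, and both $p0$ and $p1$ are in the list;
\item[(3)] $p$ has length $\ell$, and $C(p,\xi)=0$ for some $\xi$.
\end{enumerate}
Let $\cZ$ consist of the pairs $(y,z)$ in which $y\neq0$ and $z$ encodes a certificate for $y$, as follows. For each entry, $z$ holds the string $p$, flags selecting one of the three conditions, an element $l$, two list positions, and a string $\xi$, all in binary. It also holds the gate values of a circuit of size polynomial in $\ell$. This circuit checks that the fields are well formed, computes $p0$ and $p1$, and checks the part of the selected condition that concerns only this entry.

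The remaining requirements have two forms. If an entry selects (1) and names $l$, then $y_l=1$. If an entry selects (2) and names positions $j_0,j_1$, then the strings at these positions are $p0$ and $p1$. Written out for every entry and every value of $l$, $j_0$ or $j_1$, these are polynomially many clauses in the existing variables. Clauses are linear inequalities. So $\cZ$ has a polynomial-size linear description with $q\le L\cdot\mathrm{poly}(\ell)$, where the polynomial does not depend on $c$. It is nonempty, because $y=\one$ has a certificate.

\emph{If \eqref{eq:qbf} holds, then $\tau(\cZ)\le(\ell+1)d$.}
Let $\pi$ be a witness, and let $T$ be the union of $\Gamma(p)$ over all prefixes $p$ of $\pi$. In any certificate, the longest listed prefix of $\pi$ satisfies neither (2) nor (3). It satisfies (1), so $T$ meets the support of $y$.

\emph{If \eqref{eq:qbf} fails, then $\tau(\cZ)\ge L/2$.}
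Let $|T|<L/2$, and let $y$ be the indicator of $[m]\setminus T$. It is nonzero, since $m\ge dL/2$. Call $p$ \emph{full} if $\Gamma(p)\subset T$. By expansion, fewer than $L$ strings are full. List the empty string and both one-bit extensions of each full string shorter than $\ell$, and pad the list to length $2L$ by repetition. Listed strings that are not full satisfy (1). Full ones satisfy (2) or, because \eqref{eq:qbf} fails, (3). So $y$ has a certificate, and $T$ is not a hitting set.

\emph{The gap.} Apply Proposition~\ref{prop:square} with $t=1$, and put $J:=((\ell+1)d)^2$. If \eqref{eq:qbf} holds, we are in case (a). Otherwise every fitting model has at least $L^2/4$ rows.

There is a constant $c_1$, depending on $\varepsilon$ but not on $c$, such that $J\le\ell^{c_1}$ and $n\le\ell^{c_1}L^{1+\alpha}$ for large $\ell$. Since $(1+\alpha)(2-\varepsilon)=2-\varepsilon^2/2$,
\[
n^{2-\varepsilon}J\le\ell^{3c_1}L^{2-\varepsilon^2/2}<L^2/4
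\]
for $c>6c_1/\varepsilon^2$ and large $\ell$. So we are in case (b).

Finally, suppose that a polynomial-time algorithm has overhead $n^{2-\varepsilon}$. Run it with a polynomial time limit, and accept if it returns a fitting model with at most $n^{2-\varepsilon}J$ rows. This can be checked with $N$ forward calls. The procedure accepts with constant probability in case (a) and never in case (b). Hence $\Sigma_2^p\subset\mathrm{BPP}^{\mathrm{NP}}$.
\end{proof}

\section{Statistical Learning Theory}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:occam}]
By Theorem~\ref{thm:main}, the algorithm almost surely returns a model that reproduces the sample. Its matrix takes at most $KB$ bits. By Proposition~\ref{prop:objective}, its objective has encoding length polynomial in $KB$ and $\sigma$. Since $K$ is polynomial in $B$, the output lies in a fixed set of at most $e^{B'}$ models, with $B'$ polynomial in $\sigma$ and $B$.

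A model with failure probability greater than $\epsilon$ reproduces the sample with probability at most $e^{-\epsilon N}$. Take a union bound with $\epsilon=(B'+\log(1/\delta))/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Encode the points of $\cX(s)$ in binary with $b$ bits, where $b$ is polynomial in the encoding length of $s$. Put $M:=bN$ and $H:=b^2N^2$. Let $G_1$ be $0$ on $\cX(s)$ and $\infty$ elsewhere.

For $j=1,\dots,H$, let $\nu_j$ be the law of an $M$-perturbed minimizer of $G_j$. Draw a list $\cL^j$ of $N$ independent points from $\nu_j$, and independently draw $w^j\sim\mu$. Put $g_j(c):=0$ if $c$ beats $\cL^j$ under $w^j$, and $g_j(c):=1$ otherwise. Let $G_{j+1}:=G_j+g_j$. At the end, output $\cL^j$ for a uniformly random $j$.

The condition $g_j(c)=0$ says that $c$ satisfies the rows of $w^j$ and that its objective value exceeds a known threshold, possibly $-\infty$. Since $c$ is integral, clearing denominators turns this into a system of weak linear inequalities. With one indicator variable for each $j$, every perturbed minimization is an integer program of polynomial size.

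Fix $G_j$ and $w^j$. Among $N+1$ independent draws from $\nu_j$, at most one beats the list of all the others. By symmetry,
\[
\EE\,\nu_j(g_j=1)\ge1-\frac1{N+1}.
\]
For any $x\in\cX(s)$, Proposition~\ref{prop:potential} and telescoping give
\begin{align*}
\sum_{j=1}^H\nu_j(g_j=1)&\le\Psi(G_{H+1})-\Psi(G_1)+\frac{Hb}{M}\\
&\le\sum_{j=1}^Hg_j(x)+bM+\frac{Hb}{M}.
\end{align*}
Taking expectations, we obtain
\[
\frac1H\sum_{j=1}^H\PP\bigl(g_j(x)=0\bigr)\le\frac1{N+1}+\frac{bM}{H}+\frac bM\le\frac3N .
\]
Each $w^j$ has law $\mu$ and is independent of $\cL^j$. So the left side is the probability in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The condition $\ell_i(w)=0$ consists of $J$ linear inequalities and at most $N$ tests. As in the master problem, a sample from $\mu_i$ is obtained from one integer program of polynomial size, with an indicator variable for each earlier round. Together with Proposition~\ref{prop:list}, this proves the time bound.

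Suppose that $\ell_i(w_i)=0$ and that $x_i$ does not beat $\cL_i$ under $w_i$. Then
\[
U_{w_i}(\hat x_i)\ge U_{w_i}(x_i)>-\infty .
\]
If $f(\hat x_i,s_i)\ne f(x_i,s_i)$, then $w_i$ would fail the test given by $\hat x_i\in\cL_i$, contrary to $\ell_i(w_i)=0$. So the prediction is correct.

Given the past, $x_i$ is fixed and $w_i$ is independent of $\cL_i$. By Proposition~\ref{prop:list},
\[
\PP\bigl(f(\hat x_i,s_i)\ne f(x_i,s_i)\bigr)\le\EE\,\mu_i(\ell_i=1)+3/N .
\]
A model that reproduces $(s_i,x_i)$ has $\ell_i(w)=0$, so $\min F_{N+1}\le\OPT$. Proposition~\ref{prop:potential} with $M=\lceil\sqrt N\rceil$ now gives
\begin{align*}
\sum_{i=1}^N\mu_i(\ell_i=1)&\le\Psi(F_{N+1})-\Psi(F_1)+\frac{NB}{M}\\
&\le\OPT+BM+\frac{NB}{M}\le\OPT+2B\lceil\sqrt N\rceil .
\end{align*}
Summing the error probabilities proves the first bound.

For i.i.d.\ data, the rule of round $i$ is independent of $(s_i,x_i)$. So its expected error on a fresh observation equals its error probability in round $i$. Moreover,
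\[
\EE\,\OPT\le N\min_{w\in\cW}\PP\bigl(w\text{ does not reproduce }(s,x)\bigr).
\]
Taking expectations in the first bound and dividing by $N$ gives the second.
\end{proof}

\end{document}
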